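# Minimum-Volume Nonnegative Matrix Factorization With Pure Sources: One Short Proof of Uniqueness and Sparseness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact nonnegative matrix factorization (NMF) with a minimum-volume constraint (MVC) is considered. Zhou *et al.* showed that, if the basis matrix has full column rank and unit column sums and the encoding matrix has pure sources, then the minimum-volume solution is unique up to ordering and is also the sparsest. Their two conclusions rest on separate arguments. Here both are obtained from one positive off-diagonal entry of the matrix linking two factorizations. That entry is an extra nonzero in the competing encoding matrix, and it also produces an extra term in a product of column sums. The proof needs no auxiliary determinant inequality, no convex geometry, and no separate analysis of equality. It covers rectangular basis matrices and gives strict inclusion of supports.**

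***Index Terms*—Minimum volume, nonnegative matrix factorization, pure sources, sparseness, uniqueness.**

## NOTATION

| Symbol | Meaning |
|---|---|
| $\mathcal I_r$ | The set $\{1,\dots,r\}$. |
| $\mathbb R_+^{M\times N}$ | Real $M\times N$ matrices with no negative entry. |
| $\mathbf a_j,\ a_{ij}$ | Column $j$ and entry $(i,j)$ of $\mathbf A$. |
| $\mathbf 1,\ \mathbf I,\ \mathbf e_j$ | All-ones vector, identity matrix, column $j$ of $\mathbf I$. |
| $\mathcal P_+$ | Products of a permutation matrix and a diagonal matrix with positive diagonal. |
| $\operatorname{supp}\mathbf H,\ \Vert\mathbf H\Vert_0$ | Positions of the nonzero entries of $\mathbf H$, and their number. |
| $\Omega(\mathbf W)$ | Convex hull of the columns of $\mathbf W$. |

## I. INTRODUCTION

Nonnegative data are often explained as sums of a few nonnegative parts [1]. In nonnegative matrix factorization (NMF), this means writing an observation matrix as

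$$\mathbf V=\mathbf W\mathbf H \tag{1}$$

with a nonnegative basis matrix $\mathbf W$ and a nonnegative encoding matrix $\mathbf H$. Such a factorization need not be unique [2]. The minimum-volume constraint (MVC), advocated by Craig [3], selects the one whose basis vectors span the smallest simplex. Two questions follow.

1) Does this rule select only one factorization?
2) Is the selected encoding matrix the sparsest available?

Zhou *et al.* answered both affirmatively when $\mathbf W$ has full column rank and unit column sums and $\mathbf H$ has pure sources, meaning that each source appears alone in some column [4, Lemma 1]. This is the main theoretical result of their paper, and it is the one reproved here. For uniqueness they referred to a lemma of Wang *et al.* [5]. For sparseness they gave a separate argument [4, Proposition 4].

The first question has been studied widely. Chan *et al.* proved uniqueness of the minimum-volume simplex for pure pixels [6]. Fu *et al.* [7] and Lin *et al.* [8] replaced purity by weaker scattering conditions. Other normalizations were treated in [9] and [10], and noisy data in [11]. Even with pure sources, the shortest uniqueness proofs known to the author bring in an additional tool, either Hadamard's inequality or the strict monotonicity of the volume of convex bodies. The second question then still requires its own argument.

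In this paper the order is reversed. The sparseness argument arranges for a certain nonnegative matrix to have a positive diagonal. Once that is done, the strict volume inequality follows by multiplying out one product, so no additional tool is needed.

The ingredients are not new. The linking matrix and the use of a positive diagonal come from [4, Appendix B and Proposition 1]. The product expansion is the classical reason why the permanent of a nonnegative matrix is at most the product of its row or column sums (see, e.g., [12]). It is also well known that a stochastic matrix has permanent one, or determinant $\pm1$, only if it is a permutation matrix. The contribution is to combine these ideas into one argument for both conclusions. None of the results just cited is assumed.

Section II gives the model and the complete proof. Section III compares it with earlier proofs, Section IV contains two examples, and Section V concludes.

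## II. MVC NMF WITH PURE SOURCES

### A. Model and Assumptions

Let (1) hold with $\mathbf W\in\mathbb R_+^{M\times r}$ and $\mathbf H\in\mathbb R_+^{r\times N}$. As in [4], suppose that:

A1) $\mathbf W$ has rank $r$;

A2) every column of $\mathbf W$ and of $\mathbf H$, and hence of $\mathbf V$, sums to one;

A3) (pure sources) for each $j\in\mathcal I_r$ there is an index $t_j$ with $\mathbf h_{t_j}=\mathbf e_j$.

Assumption A2) is only a normalization. It is reached by deleting the zero columns of $\mathbf V$ and rescaling by positive diagonal matrices. After this rescaling, a column of $\mathbf H$ whose only nonzero entry is in row $j$ equals $\mathbf e_j$, as in A3).

The MVC NMF model is

$$\begin{aligned}&\min:\ \det\big(\widehat{\mathbf W}^{\mathrm T}\widehat{\mathbf W}\big)\\ &\text{s.t. }\ \mathbf V=\widehat{\mathbf W}\widehat{\mathbf H},\quad \mathbf 1^{\mathrm T}\widehat{\mathbf W}=\mathbf 1^{\mathrm T},\quad \widehat{\mathbf W}\in\mathbb R_+^{M\times r},\quad \widehat{\mathbf H}\in\mathbb R_+^{r\times N}.\end{aligned} \tag{2}$$

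Every feasible $\widehat{\mathbf H}$ has unit column sums, since $\mathbf 1^{\mathrm T}\widehat{\mathbf H}=\mathbf 1^{\mathrm T}\widehat{\mathbf W}\widehat{\mathbf H}=\mathbf 1^{\mathrm T}\mathbf V$. Sparseness is measured by

$$\mathcal S(\mathbf H)=1-\frac{\|\mathbf H\|_0}{rN}. \tag{3}$$

To *reorder* a pair is to apply the same permutation to the columns of $\widehat{\mathbf W}$ and the rows of $\widehat{\mathbf H}$. Reordering preserves feasibility, the objective, and sparseness.

### B. Uniqueness and Sparseness

*Theorem 1:* Assume A1)–A3), and let $(\widehat{\mathbf W},\widehat{\mathbf H})$ be feasible for (2). After a suitable reordering, either $(\widehat{\mathbf W},\widehat{\mathbf H})=(\mathbf W,\mathbf H)$, or

$$\operatorname{supp}\mathbf H\subsetneq\operatorname{supp}\widehat{\mathbf H}\qquad\text{and}\qquad \det\big(\mathbf W^{\mathrm T}\mathbf W\big)<\det\big(\widehat{\mathbf W}^{\mathrm T}\widehat{\mathbf W}\big). \tag{4}$$

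*Proof:* Let $\mathbf A=[\widehat{\mathbf h}_{t_1},\dots,\widehat{\mathbf h}_{t_r}]$, a nonnegative matrix with unit column sums. Columns $t_1,\dots,t_r$ of $\mathbf W\mathbf H=\widehat{\mathbf W}\widehat{\mathbf H}$ read $\mathbf W=\widehat{\mathbf W}\mathbf A$. By A1),

$$0<\det\big(\mathbf W^{\mathrm T}\mathbf W\big)=(\det\mathbf A)^2\det\big(\widehat{\mathbf W}^{\mathrm T}\widehat{\mathbf W}\big). \tag{5}$$

Thus $\widehat{\mathbf W}$ has rank $r$, and cancelling it in $\widehat{\mathbf W}\widehat{\mathbf H}=\widehat{\mathbf W}\mathbf A\mathbf H$ gives $\widehat{\mathbf H}=\mathbf A\mathbf H$. Also, one of the $r!$ terms of $\det\mathbf A$ is nonzero. Reordering permutes the rows of $\mathbf A$, so we may assume that $a_{jj}>0$ for all $j$.

If $\mathbf A$ is diagonal, then $\mathbf A=\mathbf I$ and the two pairs coincide. Otherwise $a_{pq}>0$ for some $p\ne q$. Then

$$\widehat h_{it}\ge a_{ii}h_{it}\ \text{ for all } i,t,\qquad \widehat h_{p\,t_q}=a_{pq}>0=h_{p\,t_q}, \tag{6}$$

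which proves the first half of (4).

Now multiply out the product of the column sums of $\mathbf A$. There is one nonnegative term for each choice of one entry per column. These terms include the $r!$ terms of $\det\mathbf A$ without their signs. They also include $a_{pq}\prod_{j\ne q}a_{jj}$, which is not among those $r!$ because it uses row $p$ twice. Hence

$$1=\prod_{j=1}^r\sum_{i=1}^r a_{ij}\ \ge\ |\det\mathbf A|+a_{pq}\prod_{j\ne q}a_{jj}\ >\ |\det\mathbf A|, \tag{7}$$

and (5) gives the second half of (4). ∎

The statements of [4, Lemma 1 and Proposition 4] can be read off directly.

*Corollary 1:* Under A1)–A3):

1) the optimal solutions of (2) are exactly the reorderings of $(\mathbf W,\mathbf H)$;
2) every nonnegative factorization $\mathbf V=\widehat{\mathbf W}\widehat{\mathbf H}$ of inner dimension $r$, normalized or not, satisfies $\mathcal S(\widehat{\mathbf H})\le\mathcal S(\mathbf H)$, with equality if and only if $(\widehat{\mathbf W},\widehat{\mathbf H})=(\mathbf W\mathbf Q,\mathbf Q^{-1}\mathbf H)$ for some $\mathbf Q\in\mathcal P_+$.

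*Proof:* The pair $(\mathbf W,\mathbf H)$ is feasible, so Theorem 1 gives 1). For 2), $\mathbf V$ contains the columns of $\mathbf W$ and has rank $r$, so $\widehat{\mathbf W}$ has no zero column. Scale its columns to unit sum and scale the rows of $\widehat{\mathbf H}$ inversely. Such scalings preserve $\operatorname{supp}\widehat{\mathbf H}$, and Theorem 1 applies. ∎

In [4] the objective is first described as the volume of $\Omega(\widehat{\mathbf W})$ and then replaced by the Gram determinant. Corollary 1 holds for either objective, by the following standard fact, which is checked in Appendix A.

*Proposition 1:* Under A1)–A3), there is a constant $c>0$ such that, for every feasible pair, the $(r-1)$-dimensional volume of $\Omega(\widehat{\mathbf W})$ equals $c\,[\det(\widehat{\mathbf W}^{\mathrm T}\widehat{\mathbf W})]^{1/2}$.

*Remark 1:* Proposition 4 of [4] is stated for $M=r$ and compares numbers of nonzero entries. Theorem 1 allows any $M\ge r$ and compares their positions. In particular, each column of $\mathbf H$ is individually as sparse as in any feasible pair. The proof of Theorem 1 does not use the nonnegativity of $\mathbf W$ or $\widehat{\mathbf W}$.

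## III. COMPARISON WITH EARLIER PROOFS

Apart from the appeal to [5] made in [4], there are two standard short routes to uniqueness. For a fair comparison, both are specialized here to pure sources.

### A. Hadamard's Inequality

The argument of Fu *et al.* [9], adapted to the present normalization, reaches (5) and continues with

$$|\det\mathbf A|\le\prod_{j=1}^r\|\mathbf a_j\|_2\le\prod_{j=1}^r\mathbf 1^{\mathrm T}\mathbf a_j=1. \tag{8}$$

The first step is Hadamard's inequality, usually proved by orthogonalization. The second compares two norms. Equality must then be examined: it forces each $\mathbf a_j$ to be a coordinate vector, and invertibility forces these vectors to be distinct.

### B. Nested Simplices

The relation $\mathbf W=\widehat{\mathbf W}\mathbf A$ gives $\Omega(\mathbf W)\subseteq\Omega(\widehat{\mathbf W})$. A convex body properly contained in another of the same dimension has smaller volume, and a simplex determines its vertices. Uniqueness for (2) follows from these two facts together with Proposition 1.

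### C. What Is Removed

Neither route addresses sparseness. Completing either one with the argument of [4] adds the identity $\widehat{\mathbf H}=\mathbf A\mathbf H$, the positive diagonal, and the comparison (6). That is already the whole proof of Theorem 1 except for (7). Thus (7), which uses only the distributive law and the triangle inequality, replaces all the volume-specific steps listed in Table I.

**TABLE I.** Steps needed beyond (5) and the sparseness argument

| Proof | Volume bound | Strictness |
|---|---|---|
| Zhou *et al.* [4] | Referred to [5] | Referred to [5] |
| Section III-A | Hadamard's inequality and a norm comparison | Equality case of (8) |
| Section III-B | Monotonicity of volume and Proposition 1 | Strict monotonicity and uniqueness of vertices |
| Theorem 1 | Expansion (7) | Contained in (7) |

The saving is specific to pure sources. Under the weaker scattering conditions of [7]–[10], the linking matrix can have negative entries, and (7) does not apply.

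## IV. EXAMPLES

In both examples $\mathbf H=\mathbf I$ and $\mathbf V=\mathbf W$. The competing pair is $(\widehat{\mathbf W},\widehat{\mathbf H})=(\mathbf I,\mathbf W)$, so $\mathbf A=\mathbf W$.

*Example 1: Tightness.* For $0<s<1$, let

$$\mathbf W=\begin{bmatrix}1&1-s\\0&s\end{bmatrix}.$$

With $(p,q)=(1,2)$, the first inequality in (7) is the identity $1=s+(1-s)$. The competing encoding matrix has exactly one extra nonzero entry, and the objective values $s^2$ and $1$ can be arbitrarily close.

*Example 2: Three sources.* Let

$$\mathbf W=\frac12\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix}.$$

The product in (7) has eight nonzero terms, each equal to $1/8$. Two belong to the determinant, and the other six repeat a row. The optimal pair has objective value $1/16$ and three nonzero coefficients. The competing pair has objective value $1$ and six nonzero coefficients.

## V. CONCLUSION

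For exact NMF with a normalized basis matrix of full column rank and with pure sources, uniqueness and maximal sparseness of the minimum-volume solution were proved together. Once the linking matrix has a positive diagonal, any positive off-diagonal entry makes the competing factorization both strictly denser and strictly larger in volume. Noisy data, local minima, and encoding matrices without pure sources are outside the scope of this argument.

## APPENDIX A
## PROOF OF PROPOSITION 1

By the proof of Theorem 1, $\mathbf W$ and $\widehat{\mathbf W}$ both have rank $r$, and $\Omega(\mathbf W)\subseteq\Omega(\widehat{\mathbf W})$. The two simplices have dimension $r-1$, so they share an affine hull. The entries of every point of this hull sum to one, so its distance $d$ from the origin is positive. Moreover, $d$ depends only on $\mathbf W$.

Computing the $r$-dimensional volume of the pyramid with apex $\mathbf 0$ and base $\Omega(\widehat{\mathbf W})$ in two ways gives

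$$\frac dr\operatorname{Vol}\big(\Omega(\widehat{\mathbf W})\big)=\frac1{r!}\Big[\det\big(\widehat{\mathbf W}^{\mathrm T}\widehat{\mathbf W}\big)\Big]^{1/2}.$$

Hence $c=1/\big(d\,(r-1)!\big)$. ∎
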